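# The number of additions needed by branch-free compensated summation loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced precision hardware makes it attractive to accumulate a sum in two floating point words. Gao and Baidoo showed that 13 or 19 additions per addend keep the error for $n$ addends below about $2n\epsilon^2$ or $n\epsilon^2$, respectively, relative to the sum of magnitudes. The standard double-word algorithm reaches the same order with 10. In this work, we determine how far this count can be lowered.

We give a loop with 8 additions whose bound is $(n+6)\epsilon^2$ to leading order, in binary arithmetic with nearest rounding, at least three digits, and no overflow. We then prove that 8 is the minimum among branch-free loops that only add and subtract, repeat one step for every addend, and keep a running sum with any number of compensation words. For large precision and large $n$, every such loop with at most 7 additions has worst-case error at least a constant times $\min(\epsilon,n^2\epsilon^2)$.

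With one compensation word, a bound $c\epsilon+\mathcal O(n\epsilon^2)$ costs exactly 8 additions if $0\le c<1$ and exactly 5 if $c=1$. Up to signs, Kahan's algorithm is the only such loop with 4 additions that has a bound of this form.

## 1 Introduction

Current hardware devotes a growing share of its arithmetic to narrow data formats, in which long sums lose accuracy quickly. Compensated summation counters this by carrying a second word that holds what the running sum could not absorb. It is particularly useful when the addends are produced one at a time, as in time stepping, so that they cannot be sorted or scanned in advance.

The classical building blocks are the two error free transformations (EFTs) over addition, with three and six operations [2, 4, 5]. Gao and Baidoo [1] recently analyzed three summation loops built from the 6op EFT. We measure errors relative to the sum of the magnitudes of the $n$ addends and write $\epsilon$ for the unit round-off. Their 6op loop uses 7 additions per addend and has error at most about $\epsilon+n\epsilon^2$. Their double and triple 6op loops use 13 and 19 additions and remove the first order term. What remains is $\mathcal O(n\epsilon^2)$, as for ordinary summation with twice as many digits.

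Cheaper loops are known. The double-word addition analyzed by Joldes, Muller, and Popescu [7] gives $\mathcal O(n\epsilon^2)$ with 10 additions, the smallest count we know of for this order. The Sum2 algorithm of Ogita, Rump, and Oishi [6] uses 7, but its bound grows like $n^2\epsilon^2$. Operations have also been saved by omitting renormalizations [9, 11], and networks of EFTs have been studied by computer [10]. The closest lower bound is due to Kornerup, Lefèvre, Louvet, and Muller [8], who showed by exhaustive search that the 6op EFT cannot be shortened. That result concerns one exact transformation. A summation loop need not contain an EFT, and its quality depends on how errors grow over many steps.

The first portion of this work lowers the count from 10 to 8 and keeps the leading term $n\epsilon^2$ of the 19-addition loop (Theorem 3.5). The saving comes from fusing the renormalization that ends one step with the EFT that begins the next. We also observe that 5 additions suffice for the first order term of the 6op loop (Theorem 3.4).

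The second portion shows that both counts are optimal among the branch-free, addition-only loops of Definition 3.1, for sufficiently large precision. Avoiding first order errors takes seven additions, and none of these seven returns the compensation to the running sum. Without an eighth addition, the compensation grows until it stagnates in turn. Extra compensation words do not help (Theorem 4.7). With one compensation word and linear error growth, the sixth and seventh additions cannot even lower the first order constant (Theorem 4.9), and four additions force Kahan's algorithm [3] (Theorem 4.11). Finally, we determine the order of the error when the extra work is done only occasionally (Theorem 4.13).

Section 2 collects the facts on rounding that we need. Section 3 presents the algorithms, and Section 4 proves the lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2 Floating point number system

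### 2.1 Numbers and rounding

We use Dekker's binary system without limits on the exponent,
$$\mathbb F=\{m\times2^E \mid m,E\in\mathbb Z,\ |m|<2^t\},\qquad \epsilon=2^{-t},\qquad t\ge 3.$$
The map $fl$ rounds to nearest with ties to even. Additions with subnormal results are exact [1, Section 2.4], so our upper bounds also hold in Dekker's bounded system and in the IEEE formats whenever no overflow occurs.

For real $a\ne0$, let $\operatorname{ufp}(a)$ be the largest power of two not exceeding $|a|$, and let $\operatorname{ufp}(0)=0$. Then
$$|fl(a)-a|\le\epsilon\operatorname{ufp}(a),\qquad \operatorname{ufp}(a)\le\operatorname{ufp}(fl(a)).$$
We use the following elementary facts without comment, where $P$ is a power of two.

- Members of $\mathbb F$ of magnitude at least $P$ are multiples of $2\epsilon P$.
- Multiples of $P$ round to multiples of $P$.
- A real number of magnitude at most $2P$ is rounded with error at most $\epsilon P$.
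- The distance from $a\in\mathbb F$ to any other member is at least $\epsilon|a|$.

### 2.2 Preparatory results on addition

**Lemma 2.1 (Inside the EFTs).** *Let $a,b\in\mathbb F$, $z=fl(a+b)$, and $w=fl(z-a)$.*

1. *Both $b-w$ and $z-w$ belong to $\mathbb F$.*
2. *If $b=0$ or $a$ is a multiple of $2\epsilon\operatorname{ufp}(b)$, then $w=z-a$. This applies in particular when $|a|\ge\operatorname{ufp}(b)$.*
3. *In all cases, $|w-(z-a)|\le\epsilon\operatorname{ufp}(b)$.*

**Proof.** Part 1 is the exactness of the third and fourth operations of the 6op EFT, shown in the proof of [1, Theorem 3.2]. Under the hypothesis of part 2, $a$ has a representation whose exponent is at least that of a representation of $b$. The conclusion is then the exactness of the second operation of the 3op EFT, shown in the proof of [1, Theorem 3.1].

For part 3, suppose $w\ne z-a$ and scale so that $1\le b\le2-2\epsilon$. Part 2 gives $|a|<1$, so $|z-a-b|\le2\epsilon$. Hence $|z-a|\le2$, and $z-a$ is rounded with error at most $\epsilon$.

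**End of proof for Lemma 2.1.**

## 3 Summing a sequence of numbers with fewer additions

### 3.1 Formulation of the problem

The task is to approximate $\tilde s_n=x_1+\dots+x_n$, reading the addends $x_i\in\mathbb F$ in order. A *program* is a finite list of *gates*. Each gate computes $fl(\pm a\pm b)$, where $a$ and $b$ are inputs or earlier gates. Inputs and gates are called *nodes*. Each gate counts as one addition, while copies and sign changes are free.

**Definition 3.1 (Loop).** A *step* with $k$ compensation words is a program with inputs $s,x\in\mathbb F$ and $e\in\mathbb F^k$ and outputs $s'\in\mathbb F$ and $e'\in\mathbb F^k$. Each output word is a node or its negative. In exact arithmetic, $e=0$ must give $s'=s+x$ and $e'=0$.

A *loop* starts from $s_0=0$, $e_0=0$ and applies one fixed step to $x_1,x_2,\dots$. Its result is the unevaluated sum $T_n=s_n+\ell e_n$, where $\ell$ is a fixed integer row vector. A *two-word* step or loop has $k=1$ and $\ell=1$.

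Let $W(n)$ be the supremum of $|T_m-\tilde s_m|/\sum_{i\le m}|x_i|$ over all nonzero sequences of length $m\le n$.

**Definition 3.2 (First order constant).** A loop *admits the constant* $c\ge0$ if there is a $C$ such that $W(n)\le c\epsilon+Cn\epsilon^2$ for all sufficiently large $t$ and all $n\le1/\epsilon$.

All algorithms in the following table are two-word loops.

| Loop | Additions per addend | Bound on $W(n)$, leading terms |
|---|---|---|
| Kahan [3, 5] | 4 | $2\epsilon+\mathcal O(n\epsilon^2)$ |
| **Algorithm 1 below** | **5** | $\epsilon+16n\epsilon^2$ |
| 6op [1] | 7 | $\epsilon+(n-1)\epsilon^2$ |
| Sum2 [6] | 7 | $n^2\epsilon^2$ |
| **Algorithm 2 below** | **8** | $(n+6)\epsilon^2$ |
| Double-word addition [7] | 10 | $2n\epsilon^2$ |
| Double 6op [1] | 13 | $(2n-1)\epsilon^2$ |
| Triple 6op [1] | 19 | $(n+1)\epsilon^2$ |

As in [1], we derive upper bounds from a relation between consecutive steps. Define
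$$d_i=T_i-T_{i-1}-x_i,\qquad B_i=\sum_{j\le i}\big(|x_j|+|d_j|\big),$$
so that $|T_i|\le B_i$.

**Lemma 3.3 (Accumulation).** *If $\sigma,\tau\ge0$ and $|d_i|\le\sigma B_{i-1}+\tau|x_i|$ for all $i$, then*
$$|T_n-\tilde s_n|\le\big((1+\tau)(1+\sigma)^{n-1}-1\big)\sum_{i=1}^n|x_i|. \tag{1}$$

**Proof.** We have $B_i\le(1+\sigma)B_{i-1}+(1+\tau)|x_i|$, so $B_n\le(1+\tau)(1+\sigma)^{n-1}\sum|x_i|$. The error is at most $\sum|d_i|=B_n-\sum|x_i|$.

**End of proof for Lemma 3.3.**

When discussing one step, we drop the indices and mark the new values with a prime.

### 3.2 Recursive summation with five additions

Kahan's loop computes $y$, $z$, and $w$ as in Algorithm 1 and then sets $e'=fl(y-w)$. The rounding error in $y$ is lost. Using $x$ and $e$ separately in place of $y$ recovers it. We claim no priority for this small rearrangement, but we need its error bound.

**Algorithm 1:** recursive summation with five additions.
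```
s = 0;  e = 0;
for i = 1:n
    y = e + x[i];
    z = s + y;
    w = z - s;
    f = x[i] - w;
    e = f + e;
    s = z;
end
```

**Theorem 3.4 (Five additions).** *For $t\ge4$ and every $n$, Algorithm 1 satisfies (1) with $\sigma=16\epsilon^2$ and $\tau=\epsilon+12\epsilon^2$. In particular, it admits the constant 1.*

**Proof.** We maintain $|e|\le4\epsilon B$ by induction. Put $H=B+|x|$, and let $\delta_1,\dots,\delta_5$ be the five rounding errors in order. Then
$$x-w+e=-(\delta_1+\delta_2+\delta_3),\qquad d=-\delta_3+\delta_4+\delta_5.$$
Since $|e+x|\le H$, we have $|\delta_1|\le\epsilon H$. Since $s+y=T+x+\delta_1$, we have $|\delta_2|\le\epsilon(1+\epsilon)H$. Lemma 2.1(3) gives
$$|\delta_3|\le\epsilon|y|\le\epsilon(1+\epsilon)(|x|+4\epsilon B)\le\epsilon(1+\epsilon)H. \tag{2}$$

Thus $|x-w+e|\le(3+2\epsilon)\epsilon H$. It follows that $|\delta_4|\le(7+2\epsilon)\epsilon^2H$ and $|\delta_5|\le(3+9\epsilon+2\epsilon^2)\epsilon^2H$, whose sum is at most $11\epsilon^2H$. Together with (2), this gives $|d|\le\sigma B+\tau|x|$. Finally, $|e'|\le(3+13\epsilon)\epsilon H\le4\epsilon B'$.

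**End of proof for Theorem 3.4.**

For Kahan's loop, Lemma 2.1(1) gives $e'=-(\delta_2+\delta_3)$ and $d=\delta_1-\delta_3$. The same estimates recover the classical fact that it admits the constant 2.

### 3.3 Recursive summation with eight additions

A double-word accumulator renormalizes $(s,e)$ by forming $p=fl(s+e)$ and the residual $(s-p)+e$. It then applies the 6op EFT to $p$ and the next addend, which produces a term $p-v$. Both $s-p$ and $p-v$ end up in the new compensation. Computing $s-v$ directly saves two additions.

**Algorithm 2:** recursive summation with eight additions.
```
s = 0;  e = 0;
for i = 1:n
    p = s + e;
    z = p + x[i];
    w = z - p;
    v = z - w;
    f = x[i] - w;
    g = s - v;
    h = g + e;
    e = f + h;
    s = z;
end
```

The operations forming $g$ and $h$ can be inexact. The proof shows that this happens only when the addend exceeds $p$ in magnitude, and that the additional error can then be charged to that addend.

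**Theorem 3.5 (Eight additions).** *For $t\ge3$ and every $n$, Algorithm 2 satisfies (1) with*
$$\sigma=\frac{\epsilon^2}{1-2\epsilon},\qquad\tau=7\epsilon^2.$$
*In particular, it admits the constant 0.*

**Proof.** We prove $|d|\le\sigma B+\tau|x|$ together with two invariants, both true initially:
$$e=0\quad\text{or}\quad s\text{ is a multiple of }2\epsilon\operatorname{ufp}(e), \tag{3}$$
$$|e|\le\frac{\epsilon}{1-2\epsilon}B+\frac{\epsilon}{1-\epsilon}|T|. \tag{4}$$

Put $r=T-p$, $\rho=p+x-z$, and $U=\max(\operatorname{ufp}(p),\operatorname{ufp}(x))$. By the definition of $d$,
$$e'=r+\rho+d. \tag{5}$$
Lemma 2.1 applied to $(s,e)$, together with (3), shows that $s-p$ and $r$ belong to $\mathbb F$. Applied to $(p,x)$, it shows that $v=z-w$ and $f=x-w$ exactly. In each case below, we bound $d$ and show that $|e'|\le4\epsilon U$.

*Case 1: if $w=z-p$,* then $v=p$, $h=r$, and $f=\rho$, so $e'=fl(r+\rho)$. Let $Q=\max(\operatorname{ufp}(T),\operatorname{ufp}(p+x))$. Since $|r+\rho|\le2\epsilon Q$,
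$$|d|\le\epsilon^2Q\le\epsilon^2\big((1+\epsilon)B+|x|\big)\le\sigma B+\tau|x|.$$
Also $Q\le2U$, so $|e'|\le4\epsilon U$.

*Case 2: if $w\ne z-p$,* then $|p|<\operatorname{ufp}(x)=U$ by Lemma 2.1(2). Hence $|T|<U\le|x|$. With $q=p-v=w-(z-p)$, we have
$$|r|\le\tfrac12\epsilon U,\qquad|\rho|\le2\epsilon U,\qquad|q|\le\epsilon U,\qquad f=\rho-q.$$
Let $\delta_1,\delta_2,\delta_3$ be the rounding errors of the last three additions, so that
$$g=(r-e)+q+\delta_1,\qquad h=(r+q+\delta_1)+\delta_2,\qquad e'=(\rho+r+\delta_1+\delta_2)+\delta_3.$$

We have $|\delta_1|\le\epsilon|e|+\frac32\epsilon^2U$. Since $r-e=s-p\in\mathbb F$, nearest rounding also gives $|\delta_1|\le|q|\le\epsilon U$. The quantity rounded to form $h$ therefore has magnitude at most $\frac52\epsilon U$, so $|\delta_2|\le2\epsilon^2U$. The quantity rounded to form $e'$ has magnitude at most $(\frac72+2\epsilon)\epsilon U<4\epsilon U$. Thus $|\delta_3|\le2\epsilon^2U$ and $|e'|\le4\epsilon U$. Using (4),
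$$|d|=|\delta_1+\delta_2+\delta_3|\le\epsilon|e|+\tfrac{11}2\epsilon^2U\le\sigma B+\big(\tfrac87+\tfrac{11}2\big)\epsilon^2|x|\le\sigma B+\tau|x|.$$

It remains to restore the invariants. If $U=0$, then $e'=0$. Otherwise $z$ is a multiple of $\epsilon U$: either $|p|$ and $|x|$ are both at least $U/2$, so both are multiples of $\epsilon U$, or $|z|\ge U/2$. Since $|e'|\le4\epsilon U\le U/2$, invariant (3) follows.

For (4), insert $|r|\le\epsilon B$ and $|\rho|\le\epsilon|z|\le\epsilon(|T'|+|e'|)$ into (5). As $\tau\le\epsilon$, we obtain
$$(1-\epsilon)|e'|\le(\epsilon+\sigma)B'+\epsilon|T'|.$$
This is (4), because $\epsilon+\sigma=\epsilon(1-\epsilon)/(1-2\epsilon)$.

**End of proof for Theorem 3.5.**

***Remark 1** (One-word result).* The pair $(s_n,e_n)$ need not be normalized, so the one-word result is $fl(s_n+e_n)$. Its error is at most $\epsilon|\tilde s_n|$ plus $1+\epsilon$ times the bound (1). This value is the variable $p$ of the next step, which is formed before the next addend is read. That addend may therefore depend on it at no extra cost. Divisibility conditions like (3) are also used to justify renormalizations in [9].

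***End of Remark 1.***

## 4 Lower bounds on the number of additions

Throughout this section, the loop is fixed and $t$ is sufficiently large. Implied constants may depend on the loop but not on $t$. As in [8], we use inputs of widely separated magnitudes to make the behavior of an unknown program predictable.

### 4.1 Preparatory results on rounding

Given *reference values* for the inputs of a program, let $X_\nu$ be the resulting value of node $\nu$ in exact arithmetic.

**Lemma 4.1 (Absorption).** *Suppose a program has at most $N$ gates, all $X_\nu$ belong to $\mathbb F$, and the actual inputs are within $\mu$ of their reference values. Then every computed value is within $4^N\mu$ of $X_\nu$. Every gate with $\epsilon|X_\nu|>4^N\mu$ returns exactly $X_\nu$.*

**Proof.** By induction, the unrounded result of the $j$th gate is within $2\cdot4^{j-1}\mu$ of $X_\nu$. Since $X_\nu\in\mathbb F$, rounding at most doubles this distance. Under the last hypothesis, the unrounded distance is below $\epsilon|X_\nu|/2$, so $X_\nu$ is the unique nearest member of $\mathbb F$.

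**End of proof for Lemma 4.1.**

A *path* follows edges from operands to gates. Its sign is the product of the signs along it. The *path count* of a family of paths is the sum of their signs.

**Lemma 4.2 (Residues).** *Fix a program and dyadic reference inputs such that every node has $X_\nu=0$ or $|X_\nu|>1$. Change one input from $0$ to $\epsilon\theta$, where $\theta$ is a fixed power of two. Let $\lambda_\nu$ be the path count from this input to $\nu$, over paths all of whose nodes have reference value zero. For large $t$, the computed value of $\nu$ is congruent to $X_\nu+\lambda_\nu\epsilon\theta$ modulo $2\epsilon$.*

**Proof.** We use induction, adding the claim that each computed value is $X_\nu+\mathcal O(\epsilon)$. Both claims hold for the inputs.

At a gate with $X_\nu=0$, the unrounded result is $\mathcal O(\epsilon)$ and is congruent to $\lambda_\nu\epsilon\theta$. It is a bounded integer multiple of $\epsilon\min(\theta,1)$, so no rounding occurs.

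At a gate with $|X_\nu|>1$, we have $\lambda_\nu=0$. The result is $X_\nu+\mathcal O(\epsilon)$ and has magnitude at least 1, so it is a multiple of $2\epsilon$. For large $t$, so is $X_\nu$.

**End of proof for Lemma 4.2.**

For an integer $\lambda\ne1$, there is a power of two $\theta\le1$ for which $(\lambda-1)\theta$ is an odd integer. We call it *adapted* to $\lambda$. With this choice, a path count of $\lambda$ in place of 1 produces an error that is an odd multiple of $\epsilon$.

### 4.2 Structure of a step

Consider a step with at most $N$ gates, and put $S_0=16^{N+1}$. In exact arithmetic with $e=0$, node $\nu$ equals $\alpha_\nu s+\beta_\nu x$ for integers of magnitude at most $2^N$. We call $\nu$ *null* if $\alpha_\nu=\beta_\nu=0$. The compensation inputs and outputs are null. Every gate has exactly one of four types.

| Type | Operands | Result |
|---|---|---|
| principal | both non-null | non-null |
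| cancelling | both non-null | null |
| merging | both null | null |
| feedback | exactly one null | non-null |

We define four path counts to the compensation outputs, including the output signs.

- $a_x\in\mathbb Z^k$ counts paths from $x$ through nodes with $\alpha=0$.
- $a_s\in\mathbb Z^k$ counts paths from $s$ through nodes with $\beta=0$.
- $b_x\in\mathbb Z^{k\times k}$ counts paths from $e$ through nodes with $\alpha=0$.
- $b_0\in\mathbb Z^{k\times k}$ counts paths from $e$ through null nodes.

Their entries have magnitude at most $2^N$.

**Lemma 4.3 (Large running sum).** *Fix dyadic numbers $S\ge S_0$ and $0\le X\le2$. Run a step with $s=S$, and with $x-X$ and all words of $e$ at most $2\cdot4^N\epsilon$ in magnitude. For large $t$, the following hold.*

1. *Every node with $\alpha\ne0$ equals $\alpha S+\beta X$. In particular, $s'=S+X$.*
2. *The values of the nodes with $\alpha=0$ do not depend on $S$.*
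3. *If $X=0$, and $x$ and $e$ are multiples of $\epsilon\theta$ for a fixed power of two $\theta$, then $e'=a_xx+b_xe$.*

**Proof.** Part 1 follows from Lemma 4.1, because $\alpha\ne0$ implies $|\alpha S+\beta X|\ge S_0-2^{N+1}>2\cdot16^N$.

A gate with $\alpha=0$ has either two operands with $\alpha=0$ or two with $\alpha\ne0$. In the latter case it returns $\beta X$ by part 1. Part 2 follows by induction.

In part 3, the latter gates return zero. The other gates with $\alpha=0$ add bounded multiples of $\epsilon\theta$ and are exact.

**End of proof for Lemma 4.3.**

**Definition 4.4 (Lossless).** A step is *lossless* if $\ell b_0^{\,j}a_x=\ell b_0^{\,j}a_s=1$ for all $j\ge0$. For a two-word step, this means $a_x=a_s=b_0=1$.

**Lemma 4.5 (First order loss).** *If $\ell b_0^{\,j}a_x\ne1$ or $\ell b_0^{\,j}a_s\ne1$, then $W(j+2)\ge\epsilon/(S_0+2j+1)$ for large $t$.*

**Proof.** Let $\lambda$ be the offending number, and let $\theta$ be adapted to it. Use, respectively, the sequence
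$$S_0,\ \epsilon\theta,\ 2,\dots,2\qquad\text{or}\qquad\epsilon\theta,\ S_0,\ 2,\dots,2, \tag{6}$$
with $j$ twos. The first step is exact. Apply Lemma 4.2 to the remaining steps, viewed as one program.

In the second step, the nodes with reference value zero are those with $\alpha=0$, respectively $\beta=0$. In later steps they are the null nodes. All other reference values have magnitude at least 2. Hence the error is congruent to $(\lambda-1)\epsilon\theta$ modulo $2\epsilon$, and its magnitude is at least $\epsilon$.

**End of proof for Lemma 4.5.**

To describe how the compensation is stored, follow a compensation input backwards through the copies made between steps. It is either always zero or, up to sign, the value that a fixed null gate took a fixed number of steps earlier. Let $G$ be the directed multigraph on the null gates with one edge $\nu\to h$ for each operand of a merging gate $h$ that is $\nu$ or a delayed copy of $\nu$.

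**Lemma 4.6 (Counting).** *A lossless step has at least three principal, two cancelling, and two merging gates. If it has only seven gates, then it has no feedback gate and every vertex of $G$ has out-degree one.*

**Proof.** *Principal gates.* Since $s'$ has $\alpha=\beta=1$, there is a first gate $z$ with $\alpha\beta\ne0$. It is principal, because a feedback gate inherits $\pm(\alpha,\beta)$ from an operand.

Next, $a_x\ne0$ forces a gate $w_x$ with $\alpha=0\ne\beta$ whose operands have $\alpha\ne0$. Indeed, suppose there is none. By induction, for every node $\nu$ with $\alpha_\nu=0$, the path count from $x$ to $\nu$ through such nodes is $\beta_\nu$. The compensation outputs are null, so $a_x=0$, a contradiction.

Symmetrically, $a_s\ne0$ forces a gate $w_s$ with $\beta=0\ne\alpha$ whose operands have $\beta\ne0$. The gates $z,w_x,w_s$ are principal and distinct.

*Cancelling gates.* Since $b_0^{\,j}a_x\ne0$, there is a path that starts at $x$, runs through nodes with $\alpha=0$ to a compensation output, and continues through null nodes for $j$ further steps. The successor of its last non-null node is a cancelling gate whose operands have $\alpha=0$. One such gate $u_x$ serves for infinitely many $j$, so arbitrarily long walks in $G$ start from it.

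Likewise, $b_0^{\,j}a_s\ne0$ yields a cancelling gate $u_s$ from which arbitrarily long walks start and whose operands have $\beta=0$. Clearly $u_s\ne u_x$.

*Merging gates.* Let $G^*$ be the subgraph induced by the vertices from which arbitrarily long walks start. Suppose it has $n_c\ge2$ cancelling and $n_m$ merging vertices. Every vertex of $G^*$ has an outgoing edge in $G^*$. Only merging vertices have incoming edges, and each has at most two. Hence $n_c+n_m\le2n_m$, so $n_m\ge2$.

If there are only seven gates, all of them have been accounted for. Then $G=G^*$ has four vertices and at most four edges, so every out-degree is one.

**End of proof for Lemma 4.6.**

### 4.3 Loops with at most seven additions

**Theorem 4.7 (Seven additions).** *For every loop with at most seven additions and any number of compensation words, there are $\kappa>0$ and $n_0$ such that, for all large $t$,*
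$$W(n)\ge\kappa\min(\epsilon,\,n^2\epsilon^2)\qquad\text{for all }n\ge n_0.$$
*If its step is lossless, then $W(n)\ge\kappa n^2\epsilon^2$ for $n_0\le n\le1/\epsilon$.*

**Proof.** By Lemma 4.5 and the monotonicity of $W$, it suffices to prove the last claim. The step then has exactly the seven gates of Lemma 4.6.

Take $x_1=S_0$ and $|x_i|\le\epsilon$ afterwards, so that $\sum|x_i|\le S_0+1$. The first step is exact. Since there is no feedback gate, the non-null nodes do not depend on $e$, and we may evaluate them by Lemma 4.3 with $e=0$. The only non-null nodes with $\alpha=0$ are $x$ and $w_x$, and $w_x$ returns zero. In every later step, therefore,
$$s'=S_0,\qquad u_s=0,\qquad u_x=ax,\qquad\text{for a fixed }a\in\{0,\pm1\}. \tag{7}$$

Follow the unique walk in $G$ from $u_x$, and let $h$ be its first repeated vertex. Vertices off the walk are not reachable from $u_x$ and remain zero. A merging gate on the walk other than $h$ has exactly one operand from the walk, and copies it up to sign. Consequently, the value of $h$ at step $i$ obeys
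$$h_i=fl\big(\pm h_{i-L}+a'x_{i-L'}\big) \tag{8}$$
for a fixed sign, fixed delays $L\ge1$ and $L'\ge0$, and $a'=\pm a$. Terms with index at most 1 are read as zero. Every compensation word is zero or, up to sign, a delayed copy of $u_x$ or $h$.

*Case 1: if $a=0$ or the sign in (8) is negative,* take $x_i=\epsilon$ for all $i\ge2$. Then $h_i\in\{0,a'\epsilon\}$, so $T_n=S_0+\mathcal O(\epsilon)$. The error is $n\epsilon-\mathcal O(\epsilon)$. This suffices because $n\epsilon\ge n^2\epsilon^2$.

*Case 2: if $a\ne0$ and the sign is positive,* follow $S_0$ by $mL$ copies of $\epsilon$ and then by copies of $\zeta=m\epsilon^2/4$, where $1\le m\le1/\epsilon$. The first phase makes $h$ equal to $a'm\epsilon$ at $L$ consecutive indices. Since $\zeta<\epsilon(m\epsilon)/2$, all later addends are absorbed in (8).

The whole state is thus constant from step $mL+n_1$ onwards, where $n_1$ depends only on the loop. Over the next $m$ steps, the exact sum grows by $m\zeta$. At one end of this interval, the error is at least $m^2\epsilon^2/8$. Taking $m=\lfloor(n-n_1)/(L+1)\rfloor$ proves the claim.

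**End of proof for Theorem 4.7.**

Thus no loop with seven additions admits the constant 0. For two-word loops, we can also exclude every constant below 1.

**Lemma 4.8 (Small addends).** *If a two-word loop admits some constant, then $a_x\ne0$ and $b_x=1$.*

**Proof.** Start with the addend $S_0$ and apply Lemma 4.3(3). If $a_x=0$, each further addend $\epsilon$ leaves the state at $(S_0,0)$. If $b_x\ne1$, the pair of addends $\epsilon,-b_x\epsilon$ takes $(S_0,0)$ to $(S_0,a_x\epsilon)$ and back, although its sum is a nonzero multiple of $\epsilon$.

In either case, $m$ repetitions give an error of at least $m\epsilon$. Letting $t\to\infty$ shows that an admitted constant is at least $m/S_0$ for every $m$, which is impossible.

**End of proof for Lemma 4.8.**

**Theorem 4.9 (No constant below one).** *A two-word loop that admits a constant $c<1$ has a lossless step and at least eight additions.*

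**Proof.** Choose a dyadic $X\in(1,2]$ with $cX<1$.

Suppose $a_x\ne1$, and let $\theta$ be adapted to $a_x$. On the sequence $X,\epsilon\theta$, the first step is exact. The nonzero reference values in the second step are integer multiples of $X$, so Lemma 4.2 gives an error of at least $\epsilon$. For large $t$, this contradicts $cX<1$. Hence $a_x=1$. The sequence $\epsilon\theta,X$ shows in the same way that $a_s=1$. Also $b_x=1$ by Lemma 4.8.

Suppose $b_0\ne1$, and put $\eta=\epsilon\theta$ with $\theta$ adapted to $b_0$. Apply the addend $X$ to a state $(S,\eta)$, where $S\ge S_0$ is a fixed dyadic number. By Lemma 4.3, the new state is $(S+X,\eta+D)$, where $D$ does not depend on $S$. By Lemma 4.1, $|D|\le2\cdot4^N\epsilon$. In this step only the null nodes have reference value zero, and all other reference values exceed 1 in magnitude. Lemma 4.2 therefore shows that $D$ is an odd multiple of $\epsilon$.

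By Lemma 4.3(3), the addend $-D$ now leads to $(S+X,\eta)$. Hence, for fixed $m$ and large $t$, the sequence
$$S_0,\ \eta,\ \underbrace{X,-D,\ \dots,\ X,-D}_{m\text{ pairs}}$$
ends in $(S_0+mX,\eta)$, with error $m|D|\ge m\epsilon$. Letting $t\to\infty$ gives $c(S_0+mX)\ge m$, which is false for large $m$. So $b_0=1$, and the step is lossless.

With at most seven additions, Theorem 4.7 would give $W(1/\epsilon)\ge\kappa$. This contradicts $W(1/\epsilon)\le(c+C)\epsilon$.

**End of proof for Theorem 4.9.**

### 4.4 Loops with at most four additions

The following lemma holds for any number of additions.

**Lemma 4.10 (Feedback).** *If a two-word loop admits some constant, its step contains a path from $e$ to $s'$.*

**Proof.** Suppose not, and put $m=1/(4\epsilon)$. Feed $S_0$, then $m$ copies of $\epsilon$, then $m$ copies of $\epsilon/64$. Since $s'$ does not depend on $e$, Lemma 4.3 shows that $s$ stays at $S_0$. By assumption, all errors are $\mathcal O(\epsilon)$.

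In the last phase, $e$ therefore stays within $\mathcal O(\epsilon)$ of $[\frac14,\frac14+\frac1{256}]$. This range contains at most $m/32+\mathcal O(1)<m/2$ members of $\mathbb F$. During this phase $e$ evolves by iterating one fixed map, so its final value has already occurred in the first half of the phase. The exact sums at these two moments differ by at least $1/512$, a contradiction.

**End of proof for Lemma 4.10.**

**Theorem 4.11 (Uniqueness of Kahan's loop).** *A two-word loop that admits some constant has at least four additions. If it has four, it is Kahan's loop, up to the signs of the intermediate values and of the stored compensation. In that case it does not admit the constant 1.*

**Proof.** By Lemma 4.8, $a_x\ne0$ and $b_x=1$. As in Lemma 4.6, the step contains principal gates $z$ and $w_x$, and a cancelling gate $u_x$ whose operands have $\alpha=0$. The first non-null node on the path of Lemma 4.10 is a feedback gate $y$. This gives four gates. Suppose there are no others.

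Since $a_x\ne0$, we have $e'=\pm u_x$. Only $y$ can use $e$, so $b_x\ne0$ forces $\alpha_y=0$. Thus $s$ and $z$ are the only nodes with $\alpha\ne0$. After normalizing signs, $s'=z$ and $w_x=fl(z-s)$.

The gate $y$ precedes $z$, and hence $w_x$, so $y=fl(x\pm e)$. No gate uses $u_x$, so the path from $y$ to $z$ is a single edge. Hence $z=fl(s+y)$.

Finally, $u_x$ is a difference of two nodes among $x,y,w_x$. Equal operands or $\pm(y-x)$ give $a_x=0$, while $\pm(x-w_x)$ gives $b_x=0$. So $e'=\pm fl(y-w_x)$, and $b_x=1$ makes this sign agree with the sign in $y$. This is Kahan's loop, storing $e$ or $-e$.

For $t\ge5$, Kahan's loop produces the following values.

| $x$ | $y$ | $s'$ | $w$ | $e'$ |
|---|---|---|---|---|
| $\epsilon$ | $\epsilon$ | $\epsilon$ | $\epsilon$ | $0$ |
| $1+8\epsilon$ | $1+8\epsilon$ | $1+8\epsilon$ | $1+8\epsilon$ | $0$ |
| $\frac52\epsilon$ | $\frac52\epsilon$ | $1+10\epsilon$ | $2\epsilon$ | $\frac12\epsilon$ |
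| $2+8\epsilon$ | $2+8\epsilon$ | $3+16\epsilon$ | $2+8\epsilon$ | $0$ |

The exact sum is $3+\frac{39}2\epsilon$. The error is $\frac72\epsilon$ under either sign convention, so no constant below $7/6$ is admitted.

**End of proof for Theorem 4.11.**

Combining Theorems 4.9 and 4.11 with Section 3 gives the exact counts.

**Corollary 4.12.** *The least number of additions in a two-word loop that admits the constant $c$ is 8 for $0\le c<1$, is 5 for $c=1$, and is 4 for $c\ge2$.*

### 4.5 Steps that vary with the index

One may try to avoid the eighth addition by renormalizing only occasionally. A *schedule* is a list of $n$ two-word steps, chosen independently of the data, whose $i$th member is applied to $x_i$. We define $W(n)$ as before, so it covers the intermediate results as well.

**Theorem 4.13 (Occasional renormalization).** *For every $N$ there is a $\kappa>0$ such that the following holds for large $t$. Let $184\le n\le1/\epsilon$, and let $R$ be an integer with $0\le R\le n/6$. Every schedule with at most $N$ additions in each step and at most $7n+R$ in total satisfies*
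$$W(n)\ge\kappa\min\Big(\epsilon,\ \frac{n^2\epsilon^2}{R+1}\Big).$$

**Proof.** There are finitely many steps with at most $N$ gates, so the preceding lemmas hold uniformly.

Prefix the sequences (6) with zeros. With $j=0$, they show that either $W(n)\ge\epsilon/(S_0+3)$ or every step after the first has $a_x=a_s=1$. With $j=1$, they then show that either the same bound holds or every step after the second has $b_0=1$. We may thus assume that steps $3,\dots,n$ are lossless.

Each of these steps has at least seven gates, so at most $R+14$ have more. The seven-gate steps among them form at most $R+15$ runs of consecutive indices, of total length at least $n-R-16$.

In such a step, each of $e,u_x,u_s$ is joined to $e'$ by a path of null nodes. As there are only two merging gates, each of the three is used exactly once. By (7) and $a_x=b_0=1$, the step maps $(S_0,e)$ to $(S_0,fl(e+x))$ whenever $|x|\le\epsilon$.

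Take $x_1=S_0$. In a run of length $l$, put $m=\lfloor l/3\rfloor$ and feed $m$ copies of $\epsilon$, then $m$ copies of $m\epsilon^2/4$, then $m$ copies of $-\epsilon$. Let all other addends be zero. Each run returns the state to $(S_0,0)$ and loses $m^2\epsilon^2/4$. Zero addends preserve this state.

The numbers $m$ sum to at least $(n-3R-46)/3\ge n/12$. By the Cauchy–Schwarz inequality, the total loss is at least $n^2\epsilon^2/(576(R+15))$, while $\sum|x_i|\le S_0+1$.

**End of proof for Theorem 4.13.**

***Remark 2** (Sharpness).* For $N\ge13$, the bound is sharp up to a constant factor. Algorithm 1 achieves $\mathcal O(\epsilon)$ in this range.

For the other term, use Sum2, which obtains $s'+\rho=s+x$ from the 6op EFT and sets $e'=fl(e+\rho)$. After every $m$ steps, renormalize $(s,e)$ with another 6op EFT. Each Sum2 step satisfies $|e'|\le(1+\epsilon)^2|e|+\epsilon(1+\epsilon)(B+|x|)$. If $7m\epsilon\le1$, induction gives $|e|\le2(j+1)\epsilon B$ at $j$ steps after a renormalization. Since $|d|\le\epsilon|e+\rho|$, Lemma 3.3 applies with $\sigma=\tau=4m\epsilon^2$.

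The choice $m=\lfloor6n/(R+1)\rfloor+1$ uses at most $7n+R$ additions. When $n^2\epsilon^2/(R+1)\le\epsilon$, it has $m\epsilon=\mathcal O(\sqrt\epsilon)$ and error $\mathcal O(n^2\epsilon^2/(R+1))$.

***End of Remark 2.***

## 5 Pedagogical examples

The following examples are exact calculations by hand.

Gao and Baidoo use the sequence $1,M,-M,-1$ with $M=2^{t+1}$ to separate their loops. The 6op loop returns $-1$, whereas the double and triple 6op loops return the exact sum 0. Algorithm 2 proceeds as follows.

| $x$ | $p$ | $s'=z$ | $w$ | $v$ | $f$ | $g$ | $h$ | $e'$ |
|---|---|---|---|---|---|---|---|---|
| $1$ | $0$ | $1$ | $1$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $M$ | $1$ | $M$ | $M$ | $0$ | $0$ | $1$ | $1$ | $1$ |
| $-M$ | $M$ | $0$ | $-M$ | $M$ | $0$ | $0$ | $1$ | $1$ |
| $-1$ | $1$ | $0$ | $-1$ | $1$ | $0$ | $-1$ | $0$ | $0$ |

The unit survives the third step by passing through the null nodes $e$, $h$, and $e'$. This is the path counted by $b_0$.

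Next, take 1, followed by $m$ copies of $\epsilon$ and $m$ copies of $m\epsilon^2/4$, where $m\le1/(2\epsilon)$ is a multiple of 8. In Sum2, the compensation reaches $m\epsilon$ and then absorbs every remaining addend. In single precision with $m=2^{14}$, the loss is already $4\epsilon$. Algorithm 2 is exact on this sequence. Every step falls under Case 1 of Theorem 3.5, with $r+\rho$ a multiple of $2\epsilon^2$ of magnitude at most $2\epsilon$.

Finally, on $1,\epsilon,\epsilon^2,\dots,\epsilon^2$, Algorithm 2 stays at $(1,\epsilon)$ and loses $(n-2)\epsilon^2$. The leading coefficient of $n$ in its error bound is therefore attained.

## 6 Conclusions

The accuracy that Gao and Baidoo obtain with 13 and 19 additions per addend is available with 8. Among the loops of Definition 3.1, no smaller count gives error $\mathcal O(n\epsilon^2)$, whatever the number of compensation words. The first order term of their 6op loop is available with 5 additions and no fewer, and no two-word loop with at most 7 additions improves it while keeping linear error growth.

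The lower bounds hold for sufficiently large precision, and we have not computed the threshold. They do not cover branches, multiplications, or words that store earlier addends or partial sums. They concern operation counts rather than running time, which is often governed by data movement [1].
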